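\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title[Ridgeless Least Squares with Dependent Regressors]{The Ridgeless Least Squares Estimator under Non-Separable Gaussian Regressors: Finite-Sample Prediction and Estimation Risks}
\author{Claude}
\date{Autonomous unpublished manuscript}

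\begin{document}

\begin{abstract}
Risk formulas for the minimum norm interpolator mostly rest on independent observations, or on a design covariance that factors into a time part and a feature part. Vector autoregressions, clustered samples and distributed lags typically have neither property. We consider an $n\times p$ Gaussian design, $p>n$, with any mean and any covariance among its $np$ entries. The errors are independent of the design and have any covariance. To a solution of a deterministic matrix equation we attach formulas for both risks and a number $D$, which equals $p-n$ for independent isotropic regressors. If $D\ge C\log^3p$, then with high probability the conditional estimation risk matches its formula with relative error $O((\log^3p/D)^{1/2})$. Up to logarithms, neither this condition nor this rate can be improved in general. The prediction risk obeys a bound of the same order on an explicit scale. We bound $D$ from below for several classes of dependent designs. For centered designs, we give a necessary and sufficient condition for the estimation formula to depend on the error covariance through its trace alone.
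\end{abstract}

\maketitle

\section{Introduction}

The minimum $\ell_2$ norm (ridgeless) least squares estimator is the basic model of double descent and benign overfitting. When the observations are independent, its risk is known in great detail \citep{BLLT,HMRT,CM}. Many of its applications, however, involve time series, panels or groups; see \citet{CHP} for macroeconomic forecasting.

Consider the regression
\[
y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\ldots,n,
\]
with $p>n$ regressors, design matrix $X=[x_1,\ldots,x_n]^\top$ and error covariance $\Omega$. \citet{LL} show that if $X$ is left-spherical, then the expected prediction and estimation risks depend on $\Omega$ only through $\Tr(\Omega)$. They conjecture that this stays approximately true for other designs. The question matters because left-spherical symmetry forces the rows of $X$ to be uncorrelated, whereas dependent errors usually come with dependent regressors.

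A small example shows that some condition is needed. Let the columns of $X$ be independent $N(0,K)$ vectors, with $p\ge n+2$. The mean of an inverse Wishart matrix gives the expected estimation variance $\Tr(K^{-1}\Omega)/(p-n-1)$. If regressors and errors are AR(1) with unit variances and coefficients $a$ and $\rho$, then
\[
\frac{\Tr(K^{-1}\Omega)}{n}\to\frac{1+a^2-2a\rho}{1-a^2}.
\]
For $a=0.9$, this falls from about $9.5$ to $1$ as $\rho$ rises from $0$ to $0.9$, although $\Tr(\Omega)$ does not move. The example is solvable because one linear filter makes the rows independent. No such filter exists once regressors differ in persistence, lead or lag one another, or vary at different levels of a hierarchy. This raises two questions:
\begin{itemize}
\item What are the risks of the ridgeless estimator when the dependence among the entries of $X$ has no particular structure?
\item For which designs does the trace of $\Omega$ still summarize the errors, and what replaces it otherwise?
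\end{itemize}

Earlier work treats particular structures. \citet{AZP} and \citet{MH} obtain asymptotic risks for separable (Kronecker) covariances, and \citet{BDM} do so for independent entries with a variance profile. \citet{HYLA} study two classes of heterogeneous and dependent Gaussian designs under a vanishing ridge penalty, and trace multiple descent to the zero pattern of the design. \citet{NI} give risk bounds for time series.

The deterministic equation that we use is the matrix Dyson equation of random matrix theory \citep{HRS}. The local laws of \citet{AEK} and \citet{EKS} justify it at fine scales, under decay conditions on the correlations and lower bounds on the variances. The closest general result is that of \citet{BBvH}, which allows any Gaussian covariance and introduces the parameter $v$ used below. It does not reach the neighborhood of the interpolation threshold: for standard normal entries, its spectral bound keeps the smallest singular value away from zero only if $p-n\gg n^{3/4}$.

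The main contribution of this paper is a finite-sample description of both risks that places no structural assumption on the mean or covariance of a Gaussian design (Theorem~\ref{thm:main}). Its hypothesis is that the Dyson equation has a solution whose \emph{effective overparameterization} $D$ is at least a constant times $\log^3p$. For independent isotropic regressors $D=p-n$, so the theorem reaches within a power of $\log p$ of the threshold. Like the estimator itself, $D$ is unchanged by invertible linear transformations of the observations. Persistence shared by all regressors therefore costs nothing, even if it is a unit root. Theorem~\ref{thm:D} proves that a solution exists and bounds $D$ from below under primitive conditions.

The theorem replaces $\Tr(\Omega)$ in the estimation risk by $\Tr(\Omega G)$, where $G$ is determined by the law of $X$. For centered designs, we find exactly when $G$ is a multiple of the identity. For centered designs within a constant factor of a separable one, we show that the formula for the prediction variance regains the product form of \citet{LL} near a peak of the risk curve. For these designs we also characterize benign overfitting, under conditions on the signal, the noise level and the distance from a peak.

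The proof builds on the random characteristics of \citet{SW}. Related flows have been applied to products of resolvents by \citet{CES} and to correlated matrices by \citet{EHR}. We control the flow in operator norm using no information on the covariance beyond $D$. We then continue it to zero penalty, where the usual a priori bound on the resolvent is lost.

The analysis has limitations. The design must be Gaussian, at least conditionally on some latent variables. The test point is independent of the training sample. The results concern the risks given $X$ and hold with high probability, whereas \citet{LL} average over $X$. Finally, a large $D$ is sufficient for the formulas to hold, but we do not claim that it is necessary for each individual design.

\section{The Framework under General Assumptions on the Regressors}

Write $y=X\beta+\varepsilon$, and let $\hat\beta:=X^\dagger y$ be the ridgeless estimator.

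\begin{assumption}\label{as:dgp}
(i) $p>n$, and $\varepsilon$ is independent of $X$, with mean zero and finite covariance $\Omega$. (ii) The entries of $X$ are jointly Gaussian.
\end{assumption}

Let $Z:=X-\E X$, and let $\Cov(X)$ be the covariance of the stacked rows of $X$. Both $\Omega$ and $\Cov(X)$ may be singular. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. We call $X$ \emph{centered} if $\E X=0$, and \emph{$\kappa$-separable} if
\begin{equation}\label{eq:sep}
K\otimes\Sigma_0\preceq\Cov(X)\preceq\kappa\,K\otimes\Sigma_0
\end{equation}
for some positive definite $K\in\R^{n\times n}$ and $\Sigma_0\in\R^{p\times p}$. The main theorem assumes neither property.

\begin{example}[VAR Regressors]\label{ex:var}
Let $x_t=Ax_{t-1}+\xi_t$ be stationary, with independent $\xi_t\sim N(0,\Sigma_0)$ and $a:=\|\Sigma_0^{-1/2}A\Sigma_0^{1/2}\|<1$. Bounding the spectral density gives \eqref{eq:sep} with $K=(1+a)^{-2}I$ and $\kappa=(1+a)^2/(1-a)^2$. The partial sums of $x_t$, which have unit roots, satisfy \eqref{eq:sep} with the same $\kappa$ and another $K$.
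\end{example}

\begin{example}[Clustered Regressors]\label{ex:cluster}
The sample consists of clusters of size $m\ge2$. Each $x_i$ is the sum of a cluster effect with law $N(0,\Sigma_a)$ and an individual effect with law $N(0,\Sigma_b)$, all effects being independent. Some regressors may be constant within clusters.
\end{example}

\begin{example}[Distributed Lags]\label{ex:lag}
The vector $x_t$ contains $\ell$ consecutive lags of each of $k$ independent standard Gaussian white noises, so $p=k\ell$. Entries of $X$ are repeated, and $\Cov(X)$ is singular if $n,\ell\ge2$.
\end{example}

\begin{example}[Common Components]\label{ex:factor}
Let $X=F+Z$, where $Z$ is centered Gaussian and $F$ is any random matrix independent of $Z$. It may contain trends, fixed effects or non-Gaussian factors. Assumption~\ref{as:dgp}(ii) holds given $F$.
\end{example}

Let $\Sigma\succeq0$ be the second moment matrix of an independent test point. The prediction and estimation risks are
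\[
R_P(\hat\beta\mid X):=\E[(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\mid X],\qquad
R_E(\hat\beta\mid X):=\E[\|\hat\beta-\beta\|^2\mid X].
\]
Setting $\beta=0$ gives the variance components, and setting $\Omega=0$ gives the squared biases. The main theorem therefore applies to each component separately.

\section{The Variance and Bias Components of Prediction and Estimation Risks}

\subsection{The deterministic counterparts of the risks}

We work with symmetric matrices of order $N:=n+p$, split into blocks of sizes $n$ and $p$. Put
\[
H:=\begin{pmatrix}0&X\\X^\top&-I\end{pmatrix},\qquad
W:=H-\E H,\qquad \cS(A):=\E[WAW].
\]
The map $\cS$ preserves positive semidefiniteness. With $J:=\diag(I_n,-I_p)$, define
\[
A^\circ:=\tfrac12(JA+AJ)=\diag(A_{11},-A_{22}).
\]
For symmetric $A$ and $c>0$, we have
\begin{equation}\label{eq:circ}
(A^{-1})^\circ=A^{-1}A^\circ A^{-1},\qquad
\cS(A)^\circ=-\cS(A^\circ),\qquad
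A^\circ\succeq cI\ \Rightarrow\ \|A^{-1}\|\le1/c.
\end{equation}
The last fact follows from $\|Au\|\|u\|\ge u^\top JAu=u^\top A^\circ u$.

The matrix $H$ is invertible exactly when $\rank(X)=n$, and then
\[
H^{-1}=\begin{pmatrix}(XX^\top)^{-1}&X^{\dagger\top}\\X^\dagger&X^\dagger X-I\end{pmatrix}.
\]
Since $\hat\beta-\beta=X^\dagger\varepsilon+(X^\dagger X-I)\beta$, it follows that
\begin{equation}\label{eq:risks}
R_E(\hat\beta\mid X)=\Tr\big(\Theta(H^{-1})^\circ\big),\qquad
R_P(\hat\beta\mid X)=\Tr\big(\Theta H^{-1}B_\Sigma H^{-1}\big),
\end{equation}
where $\Theta:=\diag(\Omega,\beta\beta^\top)$ and $B_\Sigma:=\diag(0,\Sigma)$.

\begin{definition}[Dyson Equation]
A \emph{solution} is a symmetric matrix $M$ such that
\begin{equation}\label{eq:dyson}
M^{-1}=\E H-\cS(M)\qquad\text{and}\qquad M^\circ=:\diag(G,\Pi)\succ0.
\end{equation}
\end{definition}

By \eqref{eq:circ}, the matrix $\Delta:=(M^{-1})^\circ$ is positive definite. It equals $\diag(T,U)$, where
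\[
T:=\E[Z\Pi Z^\top],\qquad U:=I+\E[Z^\top GZ].
\]
Let $\Phi(B):=\cS(MBM)$ and $\cK:=\sum_{j\ge0}\Phi^j$.

\begin{definition}[Effective Overparameterization]
Let $v^2:=\|\Cov(T^{-1/2}XU^{-1/2})\|$. Let $\tau$ be the smallest number with $\cK(\Delta)\preceq\tau\Delta$, and $\tau=\infty$ if the series diverges. Define
\[
D:=\frac{2}{v^2\tau}.
\]
\end{definition}

Here $v^2$ is the weight of the largest single shock in the rescaled design, and $\tau$ measures how much the Dyson equation amplifies perturbations. For independent standard normal entries, $G=I/(p-n)$, $\Pi=(1-n/p)I$, $v^2=1/p$ and $\tau=2p/(p-n)$. Hence $D=p-n$.

When $\tau<\infty$, put $Q:=M\cK(B_\Sigma)M$ and
\begin{align*}
\bar R_E&:=\beta^\top\Pi\beta+\Tr(\Omega G),\\
\bar R_P&:=\beta^\top Q_{22}\beta+\Tr(\Omega Q_{11}),\\
R^*&:=\tau\,\|U^{-1/2}\Sigma U^{-1/2}\|\,\bar R_E.
\end{align*}
The number $R^*$ is an upper bound on $\bar R_P$, and it sets the scale of the error for the prediction risk.

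\subsection{The finite-sample result}

Write $W=\sum_k z_kA_k$, with fixed symmetric matrices $A_k$ and independent standard normal $z_k$. Then $\cS(B)=\sum_kA_kBA_k$. The next lemma is in the spirit of the crossing estimates of \citet{BBvH}. Its point is that $\nu$ appears squared.

\begin{lemma}\label{lem:cross}
Suppose that $\sum_k\Tr(A_kB)^2\le\nu\|B\|_F^2$ for all $B\in\R^{N\times N}$. Then, for all $F_1,F_2\in\R^{N\times N}$,
\[
\sum_k\cS(F_1A_kF_2)^\top\cS(F_1A_kF_2)\preceq\nu^2\|F_1\|^2\,\cS(F_2^\top F_2).
\]
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let Assumption~\ref{as:dgp} hold, let $M$ be a solution, and let $L\ge\log(n+p)$. If $D\ge CL^3$, then with probability at least $1-e^{-L}$ we have $\rank(X)=n$ and
\begin{align}
\big|R_E(\hat\beta\mid X)-\bar R_E\big|&\le C\sqrt{L^3/D}\;\bar R_E,\label{eq:mainE}\\
\Big|\sqrt{R_P(\hat\beta\mid X)}-\sqrt{\bar R_P}\Big|&\le C\sqrt{L^3/D}\;\sqrt{R^*}.\label{eq:mainP}
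\end{align}
\end{theorem}

\begin{proof}[Sketch of Proof]
Rescale so that $\Delta=I$, and reveal $W$ gradually through a Brownian motion $W_t$. Start from $H_0=M^{-1}$ and let $dH_t=dW_t+\cS(H_t^{-1})dt$. This drift makes $Y_t:=H_t^{-1}$ a local martingale. If $\cS(Y_t)$ stays close to $\cS(M)$, then $H_1$ is close to $H$ by \eqref{eq:dyson}. A second local martingale, of the form $Y_tB_tY_t$, connects $\bar R_P$ to the prediction risk.

Lemma~\ref{lem:cross} controls both martingales as long as $\|Y_t\|$ and $\|\cS(Y_t^2)\|$ are controlled. Until time $1-1/(L\tau)$, the matrix $H_t^\circ$ is bounded below by a multiple of $1-t$. This acts as a ridge penalty, and \eqref{eq:circ} bounds both norms. In the remaining time the penalty disappears. There the second martingale shows that $\|\cS(Y_t^2)\|=O(\tau)$. This quantity governs the growth of $\Tr(Y_t^q)$ for even $q$, so $\|Y_t\|$ has time to grow only by a constant factor.
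\end{proof}

Complete proofs of all results are in the appendix.

\begin{remark}[Sharpness]
Take independent standard normal entries, $\beta=0$ and $\Omega=\diag(1,0,\ldots,0)$. Then $R_E(\hat\beta\mid X)$ has the law of $1/\chi^2_{D+1}$. Its relative fluctuations are of order $D^{-1/2}$, and it does not concentrate when $D$ is bounded. Apart from the powers of $L$, no deterministic formula can improve on the condition or the rate in \eqref{eq:mainE}.
\end{remark}

\subsection{The size of the effective overparameterization}

For a centered design we always take $M$ to be block diagonal. Equation \eqref{eq:dyson} then becomes
\begin{equation}\label{eq:scaling}
G^{-1}=\E[X\Pi X^\top],\qquad \Pi^{-1}=I+\E[X^\top GX].
\end{equation}
This is a variant of the operator scaling problem of \citet{Gur}, whose link to the Dyson equation appears in \citet{MS}. As in that problem, solvability is a rank condition.

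\begin{lemma}\label{lem:exist}
Let $X$ be centered. Then \eqref{eq:scaling} has a positive definite solution if and only if $\rank\E[X^\top AX]>\rank A$ for every nonzero $A\succeq0$. The solution is unique, and $G$ minimizes $\log\det(I+\E[X^\top GX])-\log\det G$.
\end{lemma}

Given $\Sigma_0\succ0$, define $g_0>0$, $\Pi_0$ and $d_0$ by
\[
\Pi_0:=(I+g_0\Sigma_0)^{-1},\qquad\Tr(\Pi_0)=p-n,\qquad d_0:=\Tr(\Pi_0-\Pi_0^2)\in(0,n).
\]
These are the standard quantities for independent $N(0,\Sigma_0)$ rows \citep{HMRT,CM}. In that setting the formula for the prediction variance is $(n-d_0)/d_0$ times the noise variance, so peaks occur where $d_0\ll n$. If $\Sigma_0=I$, then $d_0=n(p-n)/p$.

\begin{theorem}\label{thm:D}
Let Assumption~\ref{as:dgp} hold. In each of the following cases a solution exists and satisfies the stated bound.
\begin{enumerate}
\item[(i)] If $X$ is centered and $\kappa$-separable, then $D\ge2d_0/(3\kappa^5)$.
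\item[(ii)] If $X$ is centered, $K:=\E[XX^\top]\succ0$, and $\|\E[X^\top K^{-1}X]\|\le1-\theta$ for some $\theta>0$, then
\[
D\ge\frac{2\theta^2}{3\|\Cov(K^{-1/2}X)\|}.
\]
\item[(iii)] If $X$ has any mean and is $\kappa$-separable with $\Sigma_0=I$, then $D\ge2(p-n)^2/(5\kappa^4p)$.
\end{enumerate}
\end{theorem}

Part (i) covers Example~\ref{ex:var} with no bound on the condition numbers of $K$ and $\Sigma_0$. Part (ii) allows $\Cov(X)$ to be singular. Part (iii) applies to Example~\ref{ex:factor} uniformly in $F$.

\section{The Role of the Trace of the Error Covariance}

\subsection{When only the trace matters}

\begin{corollary}\label{cor:trace}
Let $X$ be centered and satisfy the rank condition of Lemma~\ref{lem:exist}. Let $\Sigma=\Sigma_0=\E[X^\top X]/n\succ0$. Then $\bar R_E$ depends on $\Omega$ only through $\Tr(\Omega)$ if and only if
\begin{equation}\label{eq:iff}
\E[X\Pi_0X^\top]\ \text{is a multiple of }I_n.
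\end{equation}
In that case $\bar R_E=\beta^\top\Pi_0\beta+g_0\Tr(\Omega)/n$. If $\E[X\Pi_0\Sigma\Pi_0X^\top]$ is also a multiple of $I_n$, then
\[
\bar R_P=\frac{n}{d_0}\,\beta^\top\Pi_0\Sigma\Pi_0\beta+\frac{n-d_0}{d_0}\,\frac{\Tr(\Omega)}{n}.
\]
\end{corollary}

These are the formulas for independent observations with noise variance $\Tr(\Omega)/n$. For identically distributed rows, \eqref{eq:iff} says that $\E[x_i^\top\Pi_0x_j]=0$ whenever $i\ne j$. This is one restriction for each pair of observations, whereas left-spherical symmetry requires the whole matrix $\E[x_ix_j^\top]$ to vanish.

\subsubsection{Distributed Lags}
In Example~\ref{ex:lag}, $\E[XX^\top]=pI$ and $\E[X^\top X]=nI$, so both conditions of the corollary hold. We have $v^2=\min(\ell,n)/p$ and $\tau=2p/(p-n)$, which gives
\[
D=\frac{p-n}{\min(\ell,n)}\ge k\Big(1-\frac np\Big).
\]
The variance is therefore $(1+o_P(1))\Tr(\Omega)/(p-n)$ as soon as $k(1-n/p)\gg\log^3p$. The conjecture of \citet{LL} holds in probability for this design, even though consecutive rows may share almost all of their entries.

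\subsubsection{Clustered Regressors}
In Example~\ref{ex:cluster}, a rotation within each cluster produces $n/m$ independent rows with covariance $\Sigma_1:=m\Sigma_a+\Sigma_b$ and $n-n/m$ independent rows with covariance $\Sigma_2:=\Sigma_b$. Let $r_j:=\Tr(\Sigma_j)/\|\Sigma_j\|$. If $(n/m)/r_1+(n-n/m)/r_2\le1/2$, then Theorem~\ref{thm:D}(ii) gives $D\ge\min(r_1,r_2)/6$.

By \eqref{eq:scaling}, $G^{-1}$ has identical equicorrelated blocks, with correlation
\[
\rho_x:=\frac{\Tr(\Sigma_a\Pi)}{\Tr((\Sigma_a+\Sigma_b)\Pi)}.
\]
Let the errors have variance $\sigma^2$ and within-cluster correlation $\rho_\varepsilon$. Inverting the blocks yields
\[
\frac{\Tr(\Omega G)}{\sigma^2\Tr(G)}=1-\frac{(m-1)\rho_x\rho_\varepsilon}{1+(m-2)\rho_x}.
\]
In low dimensions the corresponding factor is $1+(m-1)\rho_x\rho_\varepsilon$ \citep{Mou}. For the estimation risk of the interpolator, the effect of positive error correlation has the opposite sign. \citet{AZP} observe a related effect for separable designs; here $\Sigma_a$ and $\Sigma_b$ need not even commute.

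\subsection{Nearly separable designs}

We write $a\asymp_\kappa b$ if $a$ lies between two positive multiples of $b$ that depend only on $\kappa$. Similarly, $C_\kappa$ denotes a constant that depends only on $\kappa$.

\begin{corollary}\label{cor:factor}
Let $X$ be centered and $\kappa$-separable, and put
\[
c_\Sigma:=\frac{\Tr(\Sigma(\Pi-\Pi^2))}{\Tr(\Pi-\Pi^2)}.
\]
For all $\Omega$ and $\Sigma$,
\begin{equation}\label{eq:factor}
\big|\Tr(\Omega Q_{11})-c_\Sigma\Tr(\Omega G)\big|\le C_\kappa\frac{d_0}{n}\,c_\Sigma\Tr(\Omega G).
\end{equation}
If $\Sigma=\Sigma_0$, then with $\omega:=\Tr(K^{-1}\Omega)/n$,
\begin{equation}\label{eq:order}
\Tr(\Omega Q_{11})\asymp_\kappa\frac{n-d_0}{d_0}\,\omega,\qquad
R^*\le C_\kappa\frac{n}{d_0}\Big(\omega+\frac{\|\beta\|^2\Tr(\Sigma)}{n}\Big).
\end{equation}
\end{corollary}

Suppose that $\kappa$ is bounded, $\Sigma=\Sigma_0$ and $\log^3p\ll d_0\ll n$, so that the design is close to a peak. By Theorem~\ref{thm:main} and the corollary, the prediction variance is $(1+o_P(1))\,c_\Sigma\Tr(\Omega G)$. The same linear function of $\Omega$ then governs both risks, as it does for left-spherical designs.

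\subsubsection{Asymptotic analysis of prediction risk}

We close with a criterion for benign overfitting.

\begin{corollary}\label{cor:benign}
Consider a sequence of models satisfying Assumption~\ref{as:dgp}, with $X$ centered and $\kappa$-separable, $\kappa$ bounded and $\Sigma=\Sigma_0$. Suppose that $d_0/\log^3p\to\infty$, that $\|\beta\|^2\Tr(\Sigma)/n\to0$, and that $\Tr(K^{-1}\Omega)/n$ is bounded away from zero and infinity. Then
\[
R_P(\hat\beta\mid X)\to0\ \text{in probability}\quad\Longleftrightarrow\quad d_0/n\to1.
\]
\end{corollary}

The condition on the right involves only the spectrum of $\Sigma$, and it is the same as for independent data. The errors need not be mixing or even ergodic. In the stationary case of Example~\ref{ex:var}, one may take $\Sigma_0$ to be the covariance of $x_t$ after squaring $\kappa$ and rescaling $K$.

\appendix

\section{Proofs of the finite-sample results}

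\begin{proof}[Proof of Lemma~\ref{lem:cross}]
Fix $u\in\R^N$ and put $C_a:=\sum_lA_lue_a^\top A_l$, where $e_a$ is the $a$-th coordinate vector. Then $e_a^\top\cS(F_1A_kF_2)u=\Tr(A_kF_2C_aF_1)$, so
\[
\sum_k\|\cS(F_1A_kF_2)u\|^2\le\nu\|F_1\|^2\sum_a\|F_2C_a\|_F^2.
\]
By duality, the hypothesis says that the Gram matrix $(\Tr(A_lA_m))_{l,m}$ has norm at most $\nu$. Hence
\[
\sum_aC_aC_a^\top=\sum_{l,m}\Tr(A_lA_m)\,A_luu^\top A_m\preceq\nu\,\cS(uu^\top).
\]
It follows that $\sum_a\|F_2C_a\|_F^2\le\nu\,u^\top\cS(F_2^\top F_2)u$.
\end{proof}

We need two standard facts about matrix martingales. Let $b_k$ be independent standard Brownian motions. Suppose that $dV_t=\sum_kC_k(t)\,db_k(t)$, where the $C_k(t)$ are bounded, progressively measurable symmetric matrices of order at most $N$. We call $\sum_kC_k(t)^2$ the \emph{rate} of $V$.

\begin{lemma}\label{lem:ito}
(i) If $f$ is smooth and $f''$ is convex, then the drift of $\Tr f(V_t)$ is at most $\frac12\Tr(f''(V_t)\sum_kC_k(t)^2)$.

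(ii) If the rate has norm at most a deterministic function $a(t)$, then
\[
\Pr\Big(\sup_{s\le t}\|V_s-V_0\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\int_0^ta(s)ds}\Big).
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $V$, with eigenvalues $\lambda_i$, the second derivative of $\Tr f$ in the direction $C$ is
\[
\sum_{i,j}\frac{f'(\lambda_i)-f'(\lambda_j)}{\lambda_i-\lambda_j}\,C_{ij}^2.
\]
By convexity of $f''$, each quotient is at most $(f''(\lambda_i)+f''(\lambda_j))/2$. It\^o's formula gives (i). By (i), the process $\exp(-\frac{h^2}2\int_0^ta)\Tr e^{h(V_t-V_0)}$ is a nonnegative supermartingale for every real $h$. The maximal inequality with $h=\pm x/\int_0^ta$ gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Throughout, $C$ denotes absolute constants that do not depend on the required lower bound for $D/L^3$. That bound is chosen last.

\smallskip
\emph{Step 0: normalization.}
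Replace $H$, $W$, $\Theta$ and $B_\Sigma$ by their images under $A\mapsto\Delta^{-1/2}A\Delta^{-1/2}$. Replace $M$ by $\Delta^{1/2}M\Delta^{1/2}$, and define $A_k$, $\cS$, $\Phi$ and $\cK$ from the new $W$ and $M$. Since $\Delta$ commutes with $J$, the identities \eqref{eq:circ}, \eqref{eq:risks} and $M^{-1}=\E H-\cS(M)$ remain true. Moreover,
\[
\bar R_E=\Tr(\Theta M^\circ),\qquad\bar R_P=\Tr(\Theta M\cK(B_\Sigma)M),\qquad R^*=\tau\|B_\Sigma\|\bar R_E.
\]
With $\Lambda:=\diag(0,U^{-1})$, we now have
\begin{equation}\label{eq:norm}
(M^{-1})^\circ=I,\quad M^\circ=M^2\preceq I,\quad\Phi(I)=\cS(M^2)=I-\Lambda,\quad\cK(I)\preceq\tau I.
\end{equation}
For any $B$, the definition of $v$ gives
\begin{equation}\label{eq:nu}
\sum_k\Tr(A_kB)^2=\Var\Tr(WB)\le v^2\|B_{12}+B_{21}^\top\|_F^2\le\nu\|B\|_F^2,\qquad\nu:=2v^2.
\end{equation}
By homogeneity we may assume that $\bar R_E=1$ and $\|B_\Sigma\|=1$. If $\Theta$ or $B_\Sigma$ is zero, the corresponding bounds are trivial, and we run the argument with a nonzero one.

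Note that $\nu\tau=4/D$ and $\|\Phi(I)\|\le\|\cS(I)\|\le\nu N$. If $\nu N\le1/2$, then $\tau\le2$; otherwise $\tau\le8N/D$. In both cases $1\le\tau\le N$. Put
\[
\eta:=\frac1{L\tau},\qquad w_t:=1-t+\eta,\qquad\delta:=\frac\nu\eta=\frac{4L}D,\qquad\zeta:=C_1\delta L^2,
\]
where $C_1\ge1$ is an absolute constant fixed in Step 2. Then $\zeta=4C_1L^3/D$ is as small as we wish. Since $N\ge3$, we have $L\ge1$ and $\int_0^1dt/w_t\le\log(2/\eta)\le3L$.

\smallskip
\emph{Step 1: the flow.}
Let $W_t:=\sum_kb_k(t)A_k$, and realize $W$ as $W_1$. As long as $H_t$ is invertible, define
\[
dH_t=dW_t+\cS(Y_t)\,dt,\qquad H_0=M^{-1},\qquad Y_t:=H_t^{-1}.
\]
We use two \emph{targets}, $B=I$ and $B=B_\Sigma+\zeta I$. Both satisfy $\zeta I\preceq B\preceq2I$. For each target, define
\[
dB_t=-\cS(Y_tB_tY_t)\,dt,\qquad B_0=\cK(B).
\]
In It\^o's formula, the drifts of $H_t$ and $B_t$ cancel the second-order terms $Y_t\cS(Y_t)Y_t$ and $Y_t\cS(Y_tB_tY_t)Y_t$. Thus
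\begin{align*}
dY_t&=-Y_t\,dW_t\,Y_t,\\
d(Y_tB_tY_t)&=-Y_t\,dW_t\,Y_tB_tY_t-Y_tB_tY_t\,dW_t\,Y_t.
\end{align*}
Since $\Phi(B_0)=B_0-B$, we can write
\begin{align}
H_t&=M^{-1}+t\cS(M)+W_t+\Xi_t,&\Xi_t&:=\int_0^t\cS(Y_s-M)\,ds,\label{eq:Ht}\\
B_t&=(1-t)B_0+tB-\Xi'_t,&\Xi'_t&:=\int_0^t\cS(Y_sB_sY_s-MB_0M)\,ds.\label{eq:Bt}
\end{align}
In particular, $H_1=H+\Xi_1$ and $B_1=B-\Xi_1'$. Because $B\preceq B_0\preceq2\tau I$ and $\tau\le1/\eta$,
\begin{equation}\label{eq:Bbar}
B\preceq(1-t)B_0+tB\preceq2(w_t/\eta)I.
\end{equation}

Let $c_*:=5e^{11}$. Let $t^*$ be the first time, capped at $1$, at which one of the following strict inequalities fails:
\begin{enumerate}
\item[(a)] $\|Y_t\|<c_*/w_t$;
\item[(b)] $\|\cS(Y_t^2)\|<\min\{c_*/w_t,\,4\tau\}$;
\item[(c)] $\Tr(\Theta Y_t^2)<c_*/w_t$;
\item[(d)] $0\prec B_t\prec3(w_t/\eta)I$ for both targets.
\end{enumerate}
They all hold at $t=0$, by \eqref{eq:norm} and \eqref{eq:Bbar}. The coefficients of the flow are locally Lipschitz, so (a) ensures that the flow is well defined on $[0,t^*]$.

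\smallskip
\emph{Step 2: martingale estimates.}
We stop all processes at $t^*$ and list seven events. Each fails with probability at most $e^{-L}/7$.

By Lemma~\ref{lem:cross}, (a) and (b), the rate of $\cS(Y_t)$ has norm at most
\[
\nu^2\|Y_t\|^2\|\cS(Y_t^2)\|\le C\nu^2w_t^{-3}.
\]
Next apply the lemma with $(F_1,F_2)=(Y_t,Y_tB_tY_t)$ and with the reverse order. Since $(Y_tB_tY_t)^2\preceq\|B_t\|^2\|Y_t\|^2Y_t^2$, the rate of $\cS(Y_tB_tY_t)$ has norm at most
\[
4\nu^2\|Y_t\|^4\|B_t\|^2\|\cS(Y_t^2)\|\le C\delta^2w_t^{-3}.
\]
We have $\int_0^tw_s^{-3}ds\le w_t^{-2}$. Apply Lemma~\ref{lem:ito}(ii) at the times when $w_t\in\{\eta,2\eta,4\eta,\ldots\}$, of which there are at most $6L$. This gives three events on which, for all $t\le t^*$ and both targets,
\[
\|\cS(Y_t-M)\|\le\frac{C\nu\sqrt L}{w_t},\qquad
\|\cS(Y_tB_tY_t-MB_0M)\|\le\frac{C\delta\sqrt L}{w_t}.
\]
These constants do not depend on $C_1$. Using $w_t\ge\eta$ and $\int_0^1dt/w_t\le3L$, we fix $C_1$ so large that
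\begin{equation}\label{eq:close}
\begin{gathered}
\|\cS(Y_t-M)\|\le\zeta,\qquad\|\cS(Y_tB_tY_t-MB_0M)\|\le\zeta\tau,\\
\|\Xi_t\|\le\zeta\eta/2,\qquad\|\Xi'_t\|\le\zeta/2.
\end{gathered}
\end{equation}

The scalar martingale $\Tr(\Theta Y_t^\circ)=\Tr(\Theta JY_t)$ starts at $1$. By \eqref{eq:nu} and (c), its rate is at most
\[
\nu\|Y_t\Theta^{1/2}J\Theta^{1/2}Y_t\|_F^2\le\nu\Tr(\Theta Y_t^2)^2\le C\nu w_t^{-2}.
\]
This integrates to at most $C\delta$. On a fourth event, therefore,
\begin{equation}\label{eq:first}
|\Tr(\Theta Y_t^\circ)-1|\le C\sqrt\zeta\qquad(t\le t^*).
\end{equation}

For each target, let $\mu_t:=\Tr(\Theta Y_tB_tY_t)\ge0$. Its rate is at most
\[
4\nu\|Y_tB_tY_t\Theta Y_t\|_F^2\le4\nu\|Y_t\|^2\|B_t\|\,\mu_t\Tr(\Theta Y_t^2)\le C\delta w_t^{-2}\mu_t.
\]
Stop $\mu_t$ also when it reaches a fixed level $\bar\mu$. The integrated rate is then at most $C\delta L\tau\bar\mu$. With the required probability, $|\mu_t-\mu_0|\le x\sqrt{\bar\mu}$ throughout, where $x:=C\sqrt{\zeta\tau}$ does not depend on $\bar\mu$. Choose $\sqrt{\bar\mu}=\sqrt{\mu_0}+2x$. Then $x\sqrt{\bar\mu}<\bar\mu-\mu_0$, so the level is not reached. Considering separately the cases $\sqrt{\mu_0}\le2x$ and $\sqrt{\mu_0}>2x$, we obtain the fifth and sixth events:
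\begin{equation}\label{eq:second}
|\sqrt{\mu_t}-\sqrt{\mu_0}|\le2x\le C\sqrt{\zeta\tau}\qquad(t\le t^*).
\end{equation}

Finally, let $t_0:=1-\eta$, and let $q$ be an even integer in $[2L,4L]$. The rate of $Y_t$ is $Y_t\cS(Y_t^2)Y_t$. By Lemma~\ref{lem:ito}(i) and (b), the drift of $\Tr(Y_t^q)$ is at most
\[
\tfrac12q^2\Tr\big(Y_t^q\cS(Y_t^2)\big)\le2q^2\tau\Tr(Y_t^q).
\]
Hence $e^{-2q^2\tau(t-t_0)}\Tr(Y^q_{t\wedge t^*})$ is a nonnegative supermartingale on $[t_0,1]$. Note that $2q^2\tau\eta\le8q$. By the maximal inequality, applied conditionally at time $t_0$, the seventh event
\begin{equation}\label{eq:last}
\|Y_t\|\le e^{11}\|Y_{t_0}\|\qquad\text{whenever }t_0\le t\le t^*
\end{equation}
fails with probability at most $Ne^{-3q}\le e^{-5L}\le e^{-L}/7$.

\smallskip
\emph{Step 3: the flow reaches time one.}
Work on the intersection of the seven events, and let $t\le t^*$. Condition (d) follows from \eqref{eq:Bt}, \eqref{eq:Bbar} and \eqref{eq:close}.

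For the target $I$, the same displays give $B_t\succeq I/2$, so $Y_t^2\preceq2Y_tB_tY_t$. For this target we also have $\|\Phi(B_0)\|\le\tau$ and $\mu_0\le\tau$. Thus \eqref{eq:close} and \eqref{eq:second} yield
\begin{equation}\label{eq:tau}
\|\cS(Y_t^2)\|\le3\tau,\qquad\Tr(\Theta Y_t^2)\le3\tau.
\end{equation}

Suppose that $t\le t_0$. By \eqref{eq:circ}, \eqref{eq:norm} and \eqref{eq:Ht},
\[
H_t^\circ=(1-t)I+t\Lambda+\Xi_t^\circ\succeq(1-t-\eta/2)I\succeq(w_t/4)I.
\]
So \eqref{eq:circ} gives $\|Y_t\|\le4/w_t$ and $Y_t^2\preceq4Y_t^\circ/w_t$. Moreover,
\[
\cS(Y_t^\circ)=I-\Lambda-\cS(Y_t-M)^\circ\preceq2I,
\]
and $\Tr(\Theta Y_t^\circ)\le2$ by \eqref{eq:first}. The left sides of (b) and (c) are therefore at most $8/w_t$.

Suppose instead that $t\ge t_0$. Then $w_t\le2\eta$, so the bounds in \eqref{eq:tau} are at most $6/w_t$. The previous case gives $\|Y_{t_0}\|\le2/\eta$, and \eqref{eq:last} then gives $\|Y_t\|\le4e^{11}/w_t$.

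In both cases (a)--(d) hold strictly, including at $t=t^*$. By continuity, $t^*=1$.

\smallskip
\emph{Step 4: from $Y_1$ to $H^{-1}$.}
We have $H=H_1(I-Y_1\Xi_1)$ and $\|Y_1\Xi_1\|\le c_*\zeta\le1/2$. So $H$ is invertible, $\rank(X)=n$, and $H^{-1}-Y_1=Y_1\Xi_1H^{-1}$. By \eqref{eq:tau},
\[
\|H^{-1}\Theta^{1/2}\|_F\le2\|Y_1\Theta^{1/2}\|_F\le2\sqrt{3\tau}.
\]
It follows that
\[
|\Tr(\Theta J(H^{-1}-Y_1))|\le6\tau\|\Xi_1\|\le3\zeta,\qquad
\|(H^{-1}-Y_1)\Theta^{1/2}\|_F\le C\zeta\sqrt\tau.
\]
The first bound and \eqref{eq:first} prove \eqref{eq:mainE}.

By the second bound, $\sqrt{R_P(\hat\beta\mid X)}=\|B_\Sigma^{1/2}H^{-1}\Theta^{1/2}\|_F$ is within $C\zeta\sqrt\tau$ of $\|B_\Sigma^{1/2}Y_1\Theta^{1/2}\|_F$. For the target $B_\Sigma+\zeta I$ we have $\|B_1-B_\Sigma\|\le2\zeta$, and so
\[
\big|\|B_\Sigma^{1/2}Y_1\Theta^{1/2}\|_F^2-\mu_1\big|\le6\zeta\tau,\qquad|\mu_0-\bar R_P|\le\zeta\tau.
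\]
Together with \eqref{eq:second} and the inequality $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, this proves \eqref{eq:mainP}.
\end{proof}

\section{Proofs of the remaining results}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Given a solution, put $\tilde X:=G^{1/2}X\Pi^{1/2}$. Then
\begin{equation}\label{eq:doubly}
\E[\tilde X\tilde X^\top]=I,\qquad\E[\tilde X^\top\tilde X]=I-\Pi=:P\prec I,\qquad\Tr(P)=n.
\end{equation}
Let $A$ be an orthogonal projection of rank $k\ge1$. The matrix $\E[\tilde X^\top A\tilde X]$ has trace $k$ and norm less than one, so its rank exceeds $k$. This rank depends only on the range of $A$, and $G$ and $\Pi$ are invertible. The rank condition follows.

Conversely, assume the rank condition. By compactness there is $c>0$ such that, for every $k\ge1$ and every orthogonal projection $A$ of rank $k$, the $(k+1)$-th largest eigenvalue of $\E[X^\top AX]$ is at least $c$. If $G$ has eigenvalues $g_1\ge\cdots\ge g_n>0$, then the $(k+1)$-th eigenvalue of $\E[X^\top GX]$ is at least $cg_k$. The objective is therefore at least
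\[
\log(1+cg_1)+\sum_{k=1}^n\log(c+1/g_k).
\]
This diverges as $g_1\to\infty$ or $g_n\to0$. A minimizer exists, and its first-order condition is \eqref{eq:scaling}.

For uniqueness, take two solutions and let $t$ be the smallest number with $G'\preceq tG$. If $t>1$, then $(\Pi')^{-1}\prec t\Pi^{-1}$. So $\Pi'\succeq\Pi/t'$ for some $t'<t$, and $G'\preceq t'G$, a contradiction. Thus $G'\preceq G$, and equality follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:D}]
For invertible $A$, replacing $(X,\Omega)$ by $(AX,A\Omega A^\top)$ turns $(G,\Pi)$ into $(A^{-\top}GA^{-1},\Pi)$. It changes the normalized matrices of Step 0 only by an orthogonal conjugation. We may therefore assume that $K=I$. Below, $\Phi$, $\cK$ and $\Lambda$ are the normalized objects, while $G$, $\Pi$, $T$ and $U$ are the original ones. Let $E_1:=\diag(I,0)$ and $E_2:=\diag(0,I)$.

In the centered case, the normalized $M$ equals $J$. For block diagonal $B$,
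\[
\Phi(B)=\diag\big(\E[\tilde XB_{22}\tilde X^\top],\,\E[\tilde X^\top B_{11}\tilde X]\big).
\]
By \eqref{eq:doubly}, $\Phi(E_2)=E_1$ and $\Phi(E_1)=E_2-\Lambda$. If $\Phi(\Lambda)\succeq\theta E_1$, then $\Phi^2(E_1)\preceq(1-\theta)E_1$, and hence $\cK(E_1)\preceq I/\theta$. Since $\cK(I)=E_2+2\cK(E_1)$, we conclude that
\begin{equation}\label{eq:taubound}
\Phi(\Lambda)\succeq\theta E_1\quad\Longrightarrow\quad\tau\le3/\theta.
\end{equation}

(i) The rank condition holds because $\Cov(X)\succ0$ and $p>n$. Put $s:=\Tr(\Sigma_0\Pi)$ and $g:=\Tr(G)$. By \eqref{eq:sep},
\[
sI\preceq G^{-1}\preceq\kappa sI,\qquad g\Sigma_0\preceq\Pi^{-1}-I\preceq\kappa g\Sigma_0.
\]
These imply $n/\kappa\le sg\le n$ and $P/(\kappa g)\preceq\Pi^{1/2}\Sigma_0\Pi^{1/2}\preceq P/g$. Consequently,
\begin{equation}\label{eq:flat}
\frac1{\kappa^2n}\,I\otimes P\preceq\Cov(\tilde X)\preceq\frac{\kappa^2}n\,I\otimes P.
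\end{equation}
In particular $v^2\le\kappa^2/n$. The identity $\Tr(P)=n$ forces $g\le g_0\le\kappa g$. So the ordered eigenvalues of $\Pi^{-1}-I$ are within a factor $\kappa$ of those of $g_0\Sigma_0$. When $x$ changes by a factor of at most $\kappa$, so do $x/(1+x)$ and $x/(1+x)^2$. Therefore
\begin{equation}\label{eq:traces}
\frac1\kappa\le\frac{\Tr(\Pi P)}{d_0}\le\kappa,\qquad\frac1{\kappa^2}\le\frac{\Tr(P^2)}{n-d_0}\le\kappa^2.
\end{equation}
By \eqref{eq:flat}, $\Phi(\Lambda)\succeq d_0E_1/(\kappa^3n)$. Now \eqref{eq:taubound} gives $\tau\le3\kappa^3n/d_0$, and the bound on $D$ follows.

(ii) The rank condition follows from the trace argument after \eqref{eq:doubly}, applied to $X$ itself. By \eqref{eq:scaling},
\[
\|G\|\le\|\Pi^{-1}\|\le1+(1-\theta)\|G\|.
\]
So $\|G\|\le1/\theta$ and $\theta I\preceq\Pi\preceq I$. Hence $v^2\le\|\Cov(X)\|/\theta$ and $\Phi(\Lambda)\succeq\theta\Phi(E_2)=\theta E_1$. Apply \eqref{eq:taubound}.

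(iii) Put $d:=p-n$. For $\lambda\in(0,1]$, consider the map $M\mapsto(\E H+\lambda E_1-\cS(M))^{-1}$. By \eqref{eq:circ}, it sends the compact convex set of symmetric $M$ with $M^\circ\succeq0$ and $\|M\|\le1/\lambda$ continuously into itself. Brouwer's theorem gives a fixed point. At this point, since $\Tr(GT)=\Tr(\Pi(U-I))$,
\[
-d=\Tr(J)=\Tr(M^\circ M^{-1})=\lambda\Tr(G)-\Tr(\Pi).
\]
Thus $T\succeq\Tr(\Pi)I\succeq dI$, so $(M^{-1})^\circ\succeq I$ and $\|M\|\le1$. Any limit point as $\lambda\to0$ is a solution, and it has $\Tr(\Pi)=d$.

Put $u:=1+\Tr(G)$. Then $dI\preceq T\preceq\kappa dI$ and $uI\preceq U\preceq\kappa uI$, so $v^2\le\kappa/(du)$. By \eqref{eq:norm}, $G\preceq T^{-1}$, which gives $u\le p/d$.

The normalized $M^{-1}$ has diagonal blocks $I$ and $-I$ and some upper right block $A\in\R^{n\times p}$. The lower diagonal block of its inverse is $-(I+A^\top A)^{-1}$, whose square has trace at least $d$. The normalized design has covariance at least $I/(\kappa^2du)$. Hence $E_1\Phi(E_2)E_1\succeq E_1/(\kappa^2u)$. Every $B\succeq0$ satisfies $E_1BE_1\preceq2B+2E_2BE_2$, and $\Phi(E_2)\preceq I$. So
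\[
E_1\preceq2\kappa^2u\,(\Phi(E_2)+E_2).
\]
Telescoping $\Lambda=I-\Phi(I)$ gives $\cK(\Lambda)\preceq I$, and therefore $\cK(E_2)\preceq\kappa uI$. The last display then gives $\cK(E_1)\preceq4\kappa^3u^2I$. Thus $\tau\le5\kappa^3u^2$, and
\[
D\ge\frac{2d}{5\kappa^4u}\ge\frac{2d^2}{5\kappa^4p}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
The function $\Omega\mapsto\Tr(\Omega G)$ depends only on the trace exactly when $G=(g/n)I$ for some $g$. In that case \eqref{eq:scaling} gives $\Pi=(I+g\Sigma)^{-1}$, and \eqref{eq:doubly} forces $g=g_0$. So \eqref{eq:iff} holds. Conversely, under \eqref{eq:iff} the multiple is $\Tr(\Sigma\Pi_0)=n/g_0$. Then $((g_0/n)I,\Pi_0)$ solves \eqref{eq:scaling}, and the solution is unique.

Under the second condition, the multiple is $c:=\Tr(\Sigma^2\Pi_0^2)=(n-d_0)/g_0^2$. In the original coordinates, $\Phi(B_\Sigma)=\diag(cI,0)$ and $\Phi^2(B_\Sigma)=(1-d_0/n)B_\Sigma$. Hence $\cK(B_\Sigma)=(n/d_0)\diag(cI,\Sigma)$, which gives the formula for $\bar R_P$.
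\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:factor}]
Use the notation of the proof of Theorem~\ref{thm:D}(i), with $K=I$. Identify $n\times n$ matrices with the first diagonal block, and let $\Psi$ be the restriction of $\Phi^2$ to that block. Put $B:=\diag(0,\Pi^{1/2}\Sigma\Pi^{1/2})$. Then
\[
Q_{11}=G^{1/2}VG^{1/2},\qquad V:=\sum_{j\ge0}\Psi^j(\Phi(B)),\qquad\sum_{j\ge0}\Psi^j(\Phi(\Lambda))=I.
\]
By definition, $\Tr(B_{22}P)=c_\Sigma\Tr(\Pi P)$. So \eqref{eq:flat} shows that $\Phi(B)$ and $c_\Sigma\Phi(\Lambda)$ both lie within a factor $\kappa^2$ of $c_\Sigma\Tr(\Pi P)I/n$. It follows that
\begin{equation}\label{eq:V}
\kappa^{-4}c_\Sigma I\preceq V\preceq\kappa^4c_\Sigma I.
\end{equation}
This proves \eqref{eq:factor} when $d_0>n/2$.

Suppose that $d_0\le n/2$. Put $V':=V-c_\Sigma I$ and $F:=\Phi(B-c_\Sigma\Lambda)$. Then
\[
V'=\Psi(V')+F,\qquad\Tr(F)=0,\qquad\|F\|\le\kappa^3c_\Sigma d_0/n.
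\]
The map $\Psi$ is self-adjoint, and $\Psi(I)=I-\Phi(\Lambda)$. Taking traces gives $\Tr(V'\Phi(\Lambda))=0$.

Let $\gamma:=1/(2\kappa^6)$. By \eqref{eq:flat} and \eqref{eq:traces}, the map $\Psi'(A):=\Psi(A)-\gamma\Tr(A)I/n$ preserves positive semidefiniteness, and $\Psi'(I)\preceq(1-\gamma)I$. With $x:=\gamma\Tr(V')/n$, we can therefore write $V'=xV_1+V_2$, where
\[
V_1:=\sum_{j\ge0}(\Psi')^j(I),\qquad V_2:=\sum_{j\ge0}(\Psi')^j(F).
\]
Here $I\preceq V_1\preceq I/\gamma$ and $\|V_2\|\le\|F\|/\gamma$. The identity $\Tr(V'\Phi(\Lambda))=0$ gives $|x|\le\|F\|/\gamma$. So $\|V'\|\le2\|F\|/\gamma^2$, which proves \eqref{eq:factor}.

If $\Sigma=\Sigma_0$, then $B_{22}$ is within a factor $\kappa$ of $P/g$. By \eqref{eq:traces}, $c_\Sigma\asymp_\kappa(n-d_0)/(gd_0)$. Also $\Tr(\Omega G)\asymp_\kappa g\omega$. With \eqref{eq:V}, this gives the first part of \eqref{eq:order}. The second part follows from $\tau\le3\kappa^3n/d_0$, $\|B\|\le1/g$, $\Pi\preceq I$ and $1/g\le\kappa/g_0\le\kappa\Tr(\Sigma)/n$.
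\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:benign}]
By \eqref{eq:order}, $\bar R_P\le R^*=O(n/d_0)$. The same bound with $\Omega=0$ shows that $\beta^\top Q_{22}\beta=o(n/d_0)$. Theorems~\ref{thm:main} and \ref{thm:D}(i), with $L=\log(n+p)$, then give
\[
\frac{d_0}nR_P(\hat\beta\mid X)=\frac{d_0}n\Tr(\Omega Q_{11})+o_P(1).
\]
By \eqref{eq:order}, the first term on the right lies between two positive constant multiples of $1-d_0/n$. If $d_0/n\to1$, the risk tends to zero in probability. Otherwise the right side stays bounded away from zero along a subsequence, with probability tending to one. So does the risk, because $d_0\le n$.
\end{proof}

\end{document}
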